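# The worst-case communication exponent of sparse loop nests with linear subscripts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demmel and Rusciano proved that parallelepipeds attain the Hölder–Brascamp–Lieb (HBL) communication bound for dense loop nests. We determine the best worst-case exponent for sparse arrays. Fix a nest with linear subscripts and freely reorderable iterations. Let each array hold at most $N$ entries in arbitrary given positions, and run the iterations whose entries are all present. We define a computable rational number $\kappa$ by linear programs. With fast memory $M\le N$, every input can be run with expected communication $O(M(N/M)^{\kappa+\varepsilon})$. If entries are indivisible, some inputs require $\Omega(M(N/M)^{\kappa})$ whenever $N^{1-\delta}\le M\le N$, where $\delta>0$ depends on the nest. The tiles come from Bohr sets, and the hard inputs from nilpotent groups. The exponent $\kappa$ can exceed the HBL exponent by any amount, although the HBL exponent still gives the worst-case running time. Coordinate subscripts give the same results for all relational join queries.

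## 1 Background: HBL Bounds and Sparse Loop Nests

A loop nest of depth $d\ge1$ with $n$ arrays is described by linear maps $\phi_i:\mathbb Z^d\to\mathbb Z^{d_i}$. Iteration $x$ uses entry $\phi_i(x)$ of array $i$. Put $V=\mathbb Q^d$, and let $K_i\le V$ be the kernel of $\phi_i$. We assume that $\bigcap_iK_i=0$, since otherwise finitely many entries support infinitely many iterations. Implied constants may depend on the maps and on $\varepsilon$, but never on $N$, $M$ or the data.

Call $s\in\mathbb R^n_{\ge0}$ *feasible* if $\sum_is_i\dim\phi_i(H)\ge\dim H$ for every subspace $H\le V$. For feasible $s$ and finitely supported $g_i\ge0$, the discrete HBL inequality [CDKSY13, Theorem 3.10 and Proposition 3.3] states that

$$\sum_x\prod_i g_i(\phi_i(x))^{s_i}\le\prod_i\Big(\sum_z g_i(z)\Big)^{s_i}. \tag{1.1}$$

The left sum is over those $x\in V$ for which every $g_i(\phi_i(x))$ is positive.

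Let $s_{\rm HBL}$ be the minimum of $1^Ts$ over feasible $s$. A set whose images have size at most $M$ then has at most $M^{s_{\rm HBL}}$ points. Demmel and Rusciano [DR16] constructed parallelepipeds that meet this bound up to a constant and tile $\mathbb Z^d$.

The inequality also applies to sparse computations, but it need not be attainable there, as [CDKSY13] already cautions. We ask what the attainable bound is.

**Definition 1 (Sparse Instance).** An *instance of size $N$* consists of sets $A_i\subset\phi_i(\mathbb Z^d)$ with $|A_i|\le N$. Its iteration set is
$$J=\{x\in\mathbb Z^d:\ \phi_i(x)\in A_i\text{ for all }i\}.$$
An *$M$-tile* is a set $S\subset\mathbb Z^d$ with $|\phi_i(S)|\le M$ for all $i$. Let $T(N,M)$ be the least number of $M$-tiles that suffices to cover $J$ for every instance of size $N$.

The machine has a fast memory of $M$ words and an unbounded slow memory, where the input starts. An entry is an indivisible record of $O(1)$ words, holding an index and a value. An iteration can run when copies of its $n$ entries are in fast memory. Iterations may run in any order, and may add to accumulators attached to their entries. In particular, the sparsity pattern of an output array is part of the input. *Communication* is the number of words moved between the two memories.

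**Proposition 2.** *If an instance needs $t$ $2M$-tiles, then every execution of it has communication at least $M(t-1)$. Also, $T(N,M)=\Omega((N/M)^{s_{\rm HBL}})$.*

*Proof.* Following [HK81], cut the execution after every $M$ transfers. Each segment has access to at most $2M$ entries, so its iterations form a $2M$-tile.

For the second claim, take the parallelepiped of [DR16] with images of size at most $N$, and let the $A_i$ be those images. It has $\Omega(N^{s_{\rm HBL}})$ points, while an $M$-tile has at most $M^{s_{\rm HBL}}$. ∎

When the $\phi_i$ are coordinate projections, $J$ is a relational join and $s_{\rm HBL}$ is its fractional edge cover number [AGM13]. Most earlier work concerns this case, either in the model above or in its parallel counterpart.

- The exponent $s_{\rm HBL}$ is attainable for triangles [PS14], Loomis–Whitney joins [HQT15], binary relations [KST22] and acyclic joins [Hu21].
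- Hu [Hu21] showed that it is not always attainable, by proving edge packing lower bounds for a special class of joins.
- General parallel upper bounds are given in [KBS16] and [FFK26]. As we recall it, the exponent of [FFK26] is the hypergraph parameter in Proposition 7(b). Credit for the upper bound for joins belongs there. We know of no earlier matching lower bound for all joins.
- For general linear subscripts, Deeds, Merkl and Suciu [DMS26] adapt join algorithms and bound their running time. Dinh et al. [DGKDZ26] give entropy-based communication lower bounds for sparse matrix multiplication, and leave further use of linear functions of the indices to future work.

## 2 Solving for the Sparse Exponent through an LP

The HBL linear program asks how large a tile can be. The program needed here asks how cheaply all arrays can be cut into pieces at once.

**Definition 3 (Packing).** A vector $s\in\mathbb R^n_{\ge0}$ is a *packing on* a subspace $Y\le V$ if

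$$\sum_is_i\dim\frac{Y}{H+(K_i\cap Y)}\le\dim\frac YH\qquad\text{for all }H\le Y. \tag{2.1}$$

If $K_j\cap Y\subset K_i\cap Y$, then on $Y$ the entry of array $j$ determines that of array $i$. In that case array $i$ does not have to be cut separately.

**Definition 4 (Sparse LP).** For $0\ne Y\le V$, select one index for each distinct inclusion-minimal member of $\{K_i\cap Y\}_i$. Let $\tau(Y)$ be the maximum of $1^Ts$ over packings on $Y$ supported on the selected indices. Set
$$\kappa=\max_{0\ne Y\le V}\tau(Y).$$

The selected subspaces are proper in $Y$, so $1\le\tau(Y)\le\dim Y$. All coefficients in (2.1) lie in $\{0,\dots,d\}$. Hence only finitely many linear programs occur, and $\kappa$ is rational.

**Theorem 5 (Sparse Tiling Theorem).** *Fix linear maps whose kernels have zero intersection, and use the machine model of Section 1.*

*(a) For every $\varepsilon>0$ and all $N\ge M\ge1$,*
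$$T(N,M)=O\big((N/M)^{\kappa+\varepsilon}\big).$$
*If $M$ exceeds a constant, a randomized algorithm executes any instance of size $N$ with expected communication $O(M(N/M)^{\kappa+\varepsilon})$.*

*(b) There is $\delta>0$ with the following property. For every large $N$, some instance of size $N$ with $O(\log N)$-bit indices requires*
$$\Omega\big((N/M)^{\kappa}\big)\text{ tiles}\quad\text{and}\quad\Omega\big(M(N/M)^{\kappa}\big)\text{ communication}$$
*for all $M$ with $N^{1-\delta}\le M\le N$.*

Some restriction on $M$ in (b) is necessary when $\kappa>s_{\rm HBL}$, because $T(N,M)\le N^{s_{\rm HBL}}$. We do not determine the full tradeoff for smaller $M$.

Sections 3 and 4 prove the two parts. We first record a property of packings. Its proof is the critical subspace induction of [BCCT10], with an error term added.

**Lemma 6 (Splitting Lemma).** *Given any subspaces $K_1,\dots,K_n\le V$, there are a constant $C$ and a finite list $\mathcal F$ of pairs of subspaces with the following property. Let $D$ be a non-increasing real function on the subspaces of $V$, and let $\eta\ge0$. Suppose that*

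$$D(X)+D(X')\le D(X+X')+D(X\cap X')+\eta\qquad\text{for }(X,X')\in\mathcal F. \tag{2.2}$$

*Then every packing $s$ on $V$ satisfies*
$$\sum_is_i\big(D(K_i)-D(V)\big)\le D(0)-D(V)+C\eta .$$

*Proof.* Induct on $\dim V$, the case $V=0$ being trivial. Indices with $K_i=V$ contribute nothing and may be deleted. For the others, taking $H=K_i$ in (2.1) gives $s_i\le1$. The packings therefore form a polytope, and it suffices to treat each of its finitely many vertices $s$.

Suppose that (2.1) is strict whenever $0\ne H\ne V$. Apart from the sign constraints, at most one nontrivial constraint is then tight. So at most one $s_i$ is nonzero, and the claim follows from $s_i\le1$ and monotonicity.

Otherwise fix $0\ne H\ne V$ for which (2.1) is an equality. Clearly $s$ is a packing on $V/H$ for the subspaces $(K_i+H)/H$. It is also a packing on $H$, because for $X\le H$,
$$\dim\frac H{X+(K_i\cap H)}=\dim\frac V{X+K_i}-\dim\frac V{H+K_i}.$$
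Put the pairs $(K_i,H)$ in $\mathcal F$, together with the pairs that the induction supplies for $V/H$ and for $H$. By (2.2),
$$D(K_i)-D(V)\le\big[D(K_i+H)-D(V)\big]+\big[D(K_i\cap H)-D(H)\big]+\eta.$$
Multiply by $s_i$ and sum. By induction, the two brackets contribute at most $D(H)-D(V)+O(\eta)$ and $D(0)-D(H)+O(\eta)$. ∎

**Proposition 7.** *(a) The number $\kappa$ is computable from the maps.*

*(b) Suppose that $\phi_i$ projects onto the coordinates in a set $E_i$. For nonempty $U\subset\{1,\dots,d\}$, form the hypergraph of the distinct maximal sets among the $E_i\cap U$. Then $\kappa$ is the largest fractional edge packing number of these hypergraphs.*

*Proof.* We first show that a packing on both $Y_1$ and $Y_2$ is a packing on $Y=Y_1+Y_2$. For $X\le Y$,
$$\dim\frac YX=\dim\frac{Y_1}{X\cap Y_1}+\dim\frac{Y_2}{(X+Y_1)\cap Y_2}.$$
For $X=H$, call the two denominators on the right $H_1$ and $H_2$. For $X=H+(K_i\cap Y)$, they contain $H_1+(K_i\cap Y_1)$ and $H_2+(K_i\cap Y_2)$. Adding the packing inequalities for $H_1$ and $H_2$ proves the one for $H$. This argument works over any field.

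Now let $Y_0$ be the sum of the images of $Y$ under a group of linear or Galois symmetries that preserve every $K_i$. We claim that $\tau(Y)\le\tau(Y_0)$. The selected indices for $Y$ can be chosen so that their kernels are also minimal on $Y_0$. Indeed, passing to a smaller kernel on $Y_0$ does not change a minimal intersection with $Y$. An optimal packing on these indices is a packing on each image of $Y$, hence on $Y_0$. This proves the claim.

For (b), use sign changes of the coordinates. Then $Y_0$ is a coordinate subspace $\mathbb Q^U$. Taking $H$ to be a coordinate hyperplane in (2.1) gives
$$\sum_{i:\,v\in E_i}s_i\le1\qquad(v\in U).$$
Conversely, these inequalities say that $s$ is a packing on each coordinate line, and hence on $\mathbb Q^U$. They are the fractional edge packing constraints.

For (a), we show that $\kappa$ is unchanged if $Y$ and $H$ range over subspaces of $\overline{\mathbb Q}^{\,d}$. The sum of the Galois conjugates of $Y$ is rational, so the claim reduces us to rational $Y$. Let bars denote extension of scalars. Given $H\le\overline Y$, apply Lemma 6 on $Y$ with
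$$D(X)=\dim\overline Y/(H+\overline X),\qquad\eta=0.$$
This shows that the constraint for $H$ follows from the rational constraints.

The LP of $Y$ is determined by the containments among the $K_i\cap Y$ and by the set of coefficient vectors in (2.1). There are finitely many candidates for these data. For each candidate, the existence of $Y$ is a first-order sentence over $\overline{\mathbb Q}$, which quantifier elimination decides. ∎

## 3 Attaining the Exponent by Duality

Suppose for now that no $K_i$ contains another. Duality for the LP defining $\tau(V)$ gives finitely many subspaces $H_a$ and weights $y_a\ge0$ with

$$\sum_ay_ac_a=\tau(V),\qquad\sum_ay_ac_{ai}\ge1\quad\text{for all }i, \tag{3.1}$$

where $c_a=\dim V/H_a$ and $c_{ai}=\dim V/(H_a+K_i)$.

In [DR16] the dual weights become side lengths of a box in the lattice. Here they become side lengths of a box in a torus. The construction combines the shares of [AU10] with the almost linear hashing used for 3SUM in [BDP08].

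Choose surjective homomorphisms $\pi_a:\mathbb Z^d\to\mathbb Z^{c_a}$ and $\pi_{ai}:\mathbb Z^d\to\mathbb Z^{c_{ai}}$ with rational kernels $H_a$ and $H_a+K_i$. Then
$$\pi_{ai}=B_{ai}\pi_a=\psi_{ai}\phi_i$$
for an integer matrix $B_{ai}$ and a surjective homomorphism $\psi_{ai}:\phi_i(\mathbb Z^d)\to\mathbb Z^{c_{ai}}$. Write $\mathbb T=\mathbb R/\mathbb Z$.

**Definition 8 (Bohr Classes).** Fix $r\ge1$ and put $m_a=\lceil r^{y_a}\rceil$. Cut $\prod_a\mathbb T^{c_{ai}}$ into grid boxes with side $1/m_a$ in factor $a$. Given $\alpha_a\in\mathbb T$, the *class* of $z\in\phi_i(\mathbb Z^d)$ is the box containing
$$\Theta_i(z)=\big(\alpha_a\psi_{ai}(z)\big)_a .$$

**Lemma 9 (Balanced Classes Lemma).** *There is $C_0$ such that the following hold for every $r\ge1$.*

*(a) For all $x$ and $\alpha$, the classes of $\phi_1(x),\dots,\phi_n(x)$ form a tuple from a fixed list of at most $C_0r^{\kappa}$ tuples.*

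*(b) There are $\theta>0$ and finite sets $\mathcal W_i$ of nonzero homomorphisms $\phi_i(\mathbb Z^d)\to\mathbb Z$, depending on $r$, with this property. Suppose that $|A_i|\le N$, and that no $w\in\mathcal W_i$ takes any value more than $\theta N$ times on $A_i$. Then for independent uniform $\alpha_a$, with probability at least $1/2$, every class of every $A_i$ has at most $3N/r$ elements.*

*Proof.* (a) Cut $\prod_a\mathbb T^{c_a}$ into boxes with the same side lengths. By (3.1) there are $\prod_am_a^{c_a}=O(r^{\tau(V)})$ of them. The matrices $B_{ai}$ do not depend on $r$. So the box containing $(\alpha_a\pi_a(x))_a$ leaves $O(1)$ choices for the class of each $\phi_i(x)$.

(b) By (3.1), a grid box for array $i$ has measure at most $1/r$. Choose a real trigonometric polynomial $F_i$ that majorizes the indicator of one such box and has mean at most $2/r$.

For each nonzero frequency $\nu=(\nu_a)_a$ of $F_i$, pick $a$ with $\nu_a\ne0$, and put $\nu_a\cdot\psi_{ai}$ in $\mathcal W_i$. This form is nonzero because $\psi_{ai}$ is surjective.

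Let $\chi_\nu$ be the character of frequency $\nu$, and put $Z_{i\nu}=\sum_{z\in A_i}\chi_\nu(\Theta_i(z))$. Orthogonality gives
$$\mathbb E|Z_{i\nu}|^2=\#\{(z,z')\in A_i^2:\ \nu_a\cdot\psi_{ai}(z-z')=0\text{ for all }a\}\le\theta N^2.$$
Take $\theta$ small enough. Markov's inequality then gives, with probability at least $1/2$,
$$\sum_i\sum_{\nu\ne0}|\widehat F_i(\nu)|\,|Z_{i\nu}|\le N/r.$$
Every grid box is majorized by a translate of $F_i$, and translation preserves $|\widehat F_i|$. Summing that translate over the points $\Theta_i(z)$, $z\in A_i$, bounds the size of the class by $2N/r+N/r$. ∎

The same calculation applies when the $\alpha_a$ are uniform multiples of $1/p$, for an integer $p$ exceeding all $|\nu_a\cdot\psi_{ai}(z-z')|$. Thus $\alpha$ can be stored in $O(1)$ words.

Entries that violate the hypothesis of (b) lie on boundedly many hyperplanes, where the nest has smaller depth. Given $\varepsilon$, fix a constant $r>3$ with

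$$C_0r^{\kappa}(3/r)^{\kappa+\varepsilon}\le\tfrac12. \tag{3.2}$$

**Algorithm 1: Execute an instance of size $N$.**

1. If $d=0$, test the single candidate iteration and stop. If $N\le cM$, for a small constant $c$, load the instance, execute it and stop.
2. While $K_j\subset K_i$ for some $i\ne j$, attach to each entry of $A_j$ the entry of $A_i$ that it determines. Delete the entries of $A_j$ that have no partner, and drop array $i$.
3. Call a value of $w\in\mathcal W_i$ *heavy* if it occurs more than $\theta N$ times on $A_i$. Partition $A_i$ according to the first heavy pair (form, value) that an entry satisfies. The remaining entries form the *light* part.
4. Consider each choice of one part per array, with some part not light. Its iterations lie in an affine hyperplane. Restrict to that hyperplane, translate it to the origin, and recurse with size $N$.
5. For the light parts, draw $\alpha$ until all classes have size at most $3N/r$. Recurse, with size $3N/r$, on every tuple of classes listed in Lemma 9(a).

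*Proof of Theorem 5(a).* Each step partitions arrays, so each iteration belongs to exactly one subinstance. Each leaf is an $M$-tile for all the original maps, because a dropped subscript is a function of a retained one there.

Step 2 does not change $\kappa$, and restriction to a nonzero subspace does not increase it. We induct on $d$. At depth zero there is one leaf, of cost $O(N)$.

Each form has at most $1/\theta$ heavy values. Step 4 therefore makes $O(1)$ calls, and their hyperplane directions come from a fixed finite list. By induction, the number $t(N)$ of leaves satisfies
$$t(N)\le C_0r^\kappa\,t(3N/r)+C_1(N/M)^{\kappa+\varepsilon}\qquad(N>cM),$$
and $t(N)=1$ for $N\le cM$. By (3.2), $t(N)=O((N/M)^{\kappa+\varepsilon})$ for all $N>3cM/r$.

Outside the recursive calls, the algorithm uses an expected $O(1)$ sorts and scans. This includes summing the accumulators of copied entries on return. Merge sort moves
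$$O\big(N\log(2+N/M)\big)=O\big(M(N/M)^{1+\varepsilon}\big)$$
words, and $\kappa\ge1$. So the expected communication divided by $M$ obeys the same recurrence, with base value $O(1)$. ∎

## 4 The Lower Bound in General

Choose $Y$ with $\tau(Y)=\kappa$. It suffices to find $J_0\subset Y\cap\mathbb Z^d$ whose images have size at most $N$ and which needs many tiles. The instance $A_i=\phi_i(J_0)$ then has $J\supset J_0$.

Only the selected arrays of Definition 4 need to be checked, since each other image is no larger than a selected one. If a single array is selected, it is injective on $Y$ and $\kappa=1$. Then $N$ points on a line suffice.

We may therefore rename $Y$ as $V$, and assume for this section that

$$n\ge2,\qquad K_i\not\subset K_j\quad(i\ne j),\qquad\tau(V)=\kappa. \tag{4.1}$$

On the group $\mathbb F_q^d$, Lemma 6 bounds the density of a tile in terms of the densities of its images. But the arrays there have sizes $q^{\operatorname{rank}\phi_i}$, and the small ones fit in fast memory. Stretching a box in chosen directions can equalize the sizes, at the price of creating directions in which it is cheap to cut. We will equalize the sizes with a nilpotent group, for which the density bound survives.

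The use of subgroup cosets is inspired by the expanders of [KO18], and by the principle that strong high-dimensional expanders behave like product spaces [GLL22]. The matrices below are a variant of the Magnus representation of a free nilpotent group.

### 4.1 Equalizing the Arrays

Write $(L,u)$ for the matrix
$$\begin{pmatrix}L&u\\0&0\end{pmatrix},$$
where $L$ is strictly upper triangular of size $g$, and $u$ is $g\times d$. The rows of $u$ are vectors of $V$, and $\phi_ju$ means that $\phi_j$ is applied to each row. The commutator is
$$[(L,u),(L',u')]=([L,L'],\,Lu'-L'u).$$

**Lemma 10 (Equal Rank Lemma).** *Under (4.1), there are $g,h\ge1$ and rational Lie algebras $\mathfrak g_X$ of such matrices, one for each $X\le V$, such that:*

1. *$\mathfrak g_0=0$, and $\mathfrak g_{X+X'}$ is generated by $\mathfrak g_X$ and $\mathfrak g_{X'}$;*
2. *if $(L,u)\in\mathfrak g_X$, then all rows of $u$ lie in $X$;*
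3. *for every $j$, the linear map $(L,u)\mapsto\phi_ju$ has rank $h$ on $\mathfrak g_V$.*

*Proof.* We first build, for each $i$, a block in which array $i$ is small and the others are nearly equal.

By (4.1) there is $k\in K_i\setminus\bigcup_{j\ne i}K_j$. Put $e=d-1\ge1$, and let $\beta:V\to\mathbb Q^e$ be surjective with kernel $\mathbb Qk$.

Index the rows by the words of length less than $\ell$ in the letters $1,\dots,e$, with longer words first. There are $g_\ell=\sum_{t=0}^{\ell-1}e^t$ of them. Write $\omega\otimes v$ for the matrix with row $v$ at the word $\omega$ and zeros elsewhere. Let $L(v)$ send the word $\omega$ to $\sum_a\beta_a(v)\,a\omega$, where words of length $\ell$ count as zero. Define
$$\xi(v)=\big(L(v),\ \emptyset\otimes v\big),$$
where $\emptyset$ is the empty word.

Let the block's algebra at $X$ be generated by the $\xi(v)$ with $v\in X$. Property 1 holds because $\xi$ is linear. Property 2 follows from the commutator formula.

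We have $\xi(k)=(0,\emptyset\otimes k)$ and
$$[\xi(v),(0,\omega\otimes k)]=\big(0,(L(v)\omega)\otimes k\big).$$
Hence the algebra at $V$ contains the span $\mathfrak t$ of all $(0,\omega\otimes k)$, and $\mathfrak t$ is an ideal. On $\mathfrak t$, the map in property 3 has rank $0$ for $j=i$ and rank $g_\ell$ for $j\ne i$.

The quotient by $\mathfrak t$ has $e$ generators, and brackets of more than $\ell$ generators vanish. By Witt's formula, the degree $t$ part of the free Lie algebra on $e$ generators has dimension equal to the number of aperiodic necklaces of length $t$. That number is at most $e^t/t$. So the quotient has dimension at most
$$\sum_{t=1}^{\ell}e^t/t=o(g_\ell)\qquad(\ell\to\infty).$$

Let $h_{ji}$ be the rank for array $j$ in block $i$. We have shown that
$$(h_{ji})/g_\ell\longrightarrow 11^T-I.$$
The limit is invertible, and its inverse sends $1$ to the positive vector $\frac1{n-1}1$. Fix a large $\ell$. Solving a rational linear system and clearing denominators gives positive integers $b_i,h$ with
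$$\sum_ih_{ji}b_i=h\quad\text{for every }j.$$

Take $b_i$ copies of block $i$, placing all copies on disjoint sets of rows. Matrices from different copies have zero product. Let $\mathfrak g_X$ be the direct sum of the copies' algebras at $X$. Properties 1 and 2 persist, and the ranks add to $h$. ∎

### 4.2 Nearly Independent Subgroups

Let $q$ be a prime larger than $g+d$. Reduce the integer matrices in $\mathfrak g_X$ modulo $q$, and exponentiate. By the Baker–Campbell–Hausdorff formula, this gives a group $\Gamma_X$ of order $q^{\dim\mathfrak g_X}$. These groups increase with $X$. Put $\Gamma=\Gamma_V$, and define the orthogonal projections
$$P_Xf(\gamma)=\mathbb E_{\gamma'\in\Gamma_X}f(\gamma\gamma').$$

Angles between subgroups of nilpotent groups were studied in [EJ10]. We need a bound that tends to zero with $q$, and obtain it by the quasirandomness argument of [Gow08].

**Lemma 11 (Angle Lemma).** *For fixed $X,X'\le V$ there is $\delta_0>0$ such that, for all large primes $q$,*
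$$\|P_XP_{X'}-P_{X+X'}\|\le q^{-\delta_0}\qquad\text{on }L^2(\Gamma_{X+X'}).$$

*Proof.* Put $Z=X+X'$ and $p=\dim\mathfrak g_Z$. We may assume $p>0$.

Over $\mathbb C$, two connected algebraic subgroups generate a closed connected subgroup, which is a product of finitely many copies of them [Hum75, §7.5]. By property 1, there is therefore an $m$ for which the map
$$(a_1,b_1,\dots,a_m,b_m)\mapsto\log\big(\exp a_1\exp b_1\cdots\exp a_m\exp b_m\big)$$
from $(\mathfrak g_X\times\mathfrak g_{X'})^m$ to $\mathfrak g_Z$ is surjective over $\mathbb C$. This map is polynomial with rational coefficients. Some $p\times p$ minor $\Delta$ of its Jacobian is thus a nonzero polynomial, and it stays nonzero modulo large $q$.

Let $\nu$ be the distribution on $\Gamma_Z$ of the product above, with independent uniform factors. Write $\nu=\nu_0+\nu_1$ according to whether $\Delta$ vanishes or not. The Schwartz–Zippel lemma shows that $\nu_0$ has mass $O(1/q)$. Fix the variables outside the minor. By Bézout's theorem, each value has $O(1)$ preimages with $\Delta\ne0$. Hence $\nu_1(\gamma)=O(q^{-p})$ for all $\gamma$.

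In particular, the support of $\nu$ has density bounded below. Proper subgroups of a $q$-group have density at most $1/q$. So $\Gamma_X$ and $\Gamma_{X'}$ generate $\Gamma_Z$ when $q$ is large.

Let $\rho$ be a nontrivial irreducible representation of $\Gamma_Z$. Let $\Pi$ and $\Pi'$ be the projections onto its $\Gamma_X$-invariant and $\Gamma_{X'}$-invariant vectors. If $\dim\rho=1$, generation gives $\Pi\Pi'=0$. Otherwise $\dim\rho\ge q$, and Plancherel's theorem gives
$$q\,\|\rho(\nu_1)\|^2\le q^p\sum_\gamma\nu_1(\gamma)^2=O(1).$$
Consequently
$$\|\Pi\Pi'\|^{2m}=\|(\Pi\Pi'\Pi)^m\|\le\|(\Pi\Pi')^m\|=\|\rho(\nu)\|=O(q^{-1/2}).$$
Decomposing the regular representation proves the lemma with $\delta_0=1/(5m)$. ∎

**Lemma 12 (Density Lemma).** *There are $C,\delta_1>0$ such that the following holds for all large primes $q$. Suppose that, for each $j$, the set $S\subset\Gamma$ lies in a union of cosets $\gamma\Gamma_{K_j}$ of total density at most $\sigma$. Then the density $\mu$ of $S$ satisfies*
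$$\mu\le\max\big(C\sigma^\kappa,\ q^{-\delta_1}\big).$$

*Proof.* Take the list $\mathcal F$ of Lemma 6. Choose $\delta_1$ so that Lemma 11 holds with the bound $\lambda=q^{-\delta_1}$ for all its pairs. We may assume $\mu\ge\lambda$. Put
$$f=1_S/\mu,\qquad f_X=P_Xf,\qquad D(X)=\mathbb E[f_X\log f_X]=\mathbb E[f\log f_X].$$
Then $D(0)=\log(1/\mu)$ and $D(V)=0$. Jensen's inequality shows that $D$ is non-increasing. It also gives $D(K_j)\ge\log(1/\sigma)$, since the support of $f_{K_j}$ has density at most $\sigma$.

Let $(X,X')\in\mathcal F$, $Z=X+X'$ and $W=X\cap X'$. Interpret fractions with zero denominator as zero. By Jensen's inequality again,
$$D(X)+D(X')-D(Z)-D(W)\le\log\mathbb E\Big[f\,\frac{f_Xf_{X'}}{f_Zf_W}\Big]\le\log\mathbb E\Big[\frac{f_Xf_{X'}}{f_Z}\Big].$$
In the second step, the fraction is right $\Gamma_W$-invariant, so $f$ may be replaced by $f_W$.

On a coset of $\Gamma_Z$ where $f$ has mean $a$, the mean of $f^2$ is $a/\mu$. By Lemma 11, the mean of $f_Xf_{X'}$ there is at most $a^2+\lambda a/\mu$. The last expectation is thus at most $1+\lambda/\mu\le2$.

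So (2.2) holds with $\eta=\log2$. Applying Lemma 6 to an optimal packing gives
$$\kappa\log(1/\sigma)\le\log(1/\mu)+O(1).\qquad∎$$

### 4.3 Sparse Instances from Groups

*Proof of Theorem 5(b).* Write an element of $\Gamma$ as
$$\gamma=\begin{pmatrix}U(\gamma)&x(\gamma)\\0&I\end{pmatrix},\qquad x(\gamma)\in\mathbb F_q^{g\times d}.$$
Matrix multiplication gives
$$\phi_jx(\gamma\gamma')=\phi_jx(\gamma)+U(\gamma)\,\phi_jx(\gamma').$$
The fibers of $\gamma\mapsto\phi_jx(\gamma)$ are therefore the cosets $\gamma\Sigma_j$ of the subgroup $\Sigma_j=\{\gamma':\phi_jx(\gamma')=0\}$.

Moreover,
$$x(\exp(L,u))=\big(I+L/2!+L^2/3!+\cdots\big)u,$$
and the first factor is invertible. Thus $\exp(L,u)\in\Sigma_j$ exactly when $\phi_ju=0$. Property 2 gives $\Gamma_{K_j}\subset\Sigma_j$. For large $q$, the rank in property 3 is unchanged modulo $q$, so $\Sigma_j$ has index $q^h$.

We now pass to the integers. Lift the rows of $x(\gamma)$ to vectors $\tilde x_1,\dots,\tilde x_g\in\{0,\dots,q-1\}^d$. Choose an integer $B$, independent of $q$, with $\|\phi_j\tilde x_t\|_\infty<Bq/2$ in all cases. Define
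$$z(\gamma)=\sum_{t=1}^g(Bq)^{t}\,\tilde x_t,\qquad J_0=z(\Gamma)\subset\mathbb Z^d.$$
By uniqueness of digits, $\phi_jz(\gamma)$ determines $\phi_jx(\gamma)$. In the other direction, $\phi_jx(\gamma)$ leaves at most $B^{gd_j}$ choices for $\phi_jz(\gamma)$. Hence
$$q^h\le|\phi_j(J_0)|\le B^{gd_j}q^h.$$
By Bertrand's postulate, we can choose $q$ so that all these sizes are at most $N$ and $q^h=\Theta(N)$. The indices have $O(\log N)$ bits.

The preimage in $\Gamma$ of an $M$-tile lies in at most $M$ cosets of each $\Sigma_j$. By Lemma 12, its density is at most
$$\max\big(C(M/q^h)^\kappa,\ q^{-\delta_1}\big).$$
Put $\delta=\delta_1/(h\kappa)$. For $M\ge N^{1-\delta}$, this density is $O((M/N)^\kappa)$. The preimages of tiles covering $J_0$ cover $\Gamma$, so $\Omega((N/M)^\kappa)$ tiles are needed.

The communication bound follows from Proposition 2 when $N/M$ exceeds a large constant. Otherwise it follows from the need to load $\Omega(N)$ entries once. ∎

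**Corollary 13.** *The number $\kappa$ is the infimum of the exponents $a$ such that $T(N,M)=O((N/M)^a)$ for all $N\ge M\ge1$. In particular $\kappa\ge s_{\rm HBL}$. The HBL exponent is attainable on all sparse instances, up to an arbitrary $\var\epsilon$, exactly when $\kappa=s_{\rm HBL}$. This condition is decidable.*

*Proof.* Combine Theorem 5 with Propositions 2 and 7. The number $s_{\rm HBL}$ is computable by [CDKSY13, Theorem 5.1]. ∎

**Corollary 14 (Parallel Loads).** *Let $N$ be large and $P\le N^{\delta/2}$. The iterations of any instance of size $N$ can be divided among $P$ processors so that each uses $O(N/P^{1/(\kappa+\varepsilon)})$ entries. For some instance, every division makes one processor use $\Omega(N/P^{1/\kappa})$ entries.*

*Proof.* Apply Theorem 5(a) with $M$ a large multiple of $N/P^{1/(\kappa+\varepsilon)}$. Apply Theorem 5(b) with $M$ a small multiple of $N/P^{1/\kappa}$. ∎

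A processor must own or receive every entry that it uses. This lower bound therefore holds for any number of communication rounds, and for every join query.

## 5 Attaining the HBL Bound on Running Time

Sparsity can raise the communication exponent, but it does not raise the exponent of the running time. For coordinate projections, the following is the theorem of [NPRR12]. The extension runs the induction of [BCCT10, CDKSY13] as an algorithm, which is different from Algorithm 1.

**Theorem 15.** *For a fixed nest, $J$ can be listed with*
$$O\Big(1+\sum_i|A_i|+\min_{s\text{ feasible}}\prod_i|A_i|^{s_i}\Big)$$
*arithmetic and dictionary operations. For instances of size $N$ this is $O(N^{s_{\rm HBL}})$, which is optimal in the worst case.*

*Proof.* Assume that all $A_i$ are nonempty. For $H<Y\le V$, let $\mathrm{List}(a,Y,H)$ be the task of listing the cosets $x+H\subset a+Y$ such that $\phi_i(x+H)$ meets $A_i$ for every $i$.

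Let $N_i(a,Y,H)$ count the cosets of $\phi_i(H)$ in $\phi_i(a+Y)$ that meet $A_i$. Suppose that dictionaries provide these counts, the corresponding lists, and membership tests. All calls will have $N_i\ge1$.

Let $\mathcal P(Y,H)$ be the feasible set for the induced maps $Y/H\to\phi_i(Y)/\phi_i(H)$. We show by induction on $\dim Y/H$ that the task costs $O(\prod_iN_i^{s_i})$ for every $s\in\mathcal P(Y,H)$. The algorithm selects a vertex $s$ minimizing this product.

Suppose that the constraint of some $X$ with $H<X<Y$ is tight. Then $s\in\mathcal P(X,H)$, and subtraction gives $s\in\mathcal P(Y,X)$. Run $\mathrm{List}(a,Y,X)$, and then run $\mathrm{List}(x,X,H)$ for each result. The first call is within the bound, since $N_i(a,Y,X)\le N_i(a,Y,H)$. For the others, (1.1) on $Y/X$ gives
$$\sum_x\prod_iN_i(x,X,H)^{s_i}\le\prod_iN_i(a,Y,H)^{s_i}.$$

If there is no such $X$, the vertex has exactly one nonzero coordinate $s_i$. Feasibility forces the $i$th induced map to be injective and $s_i\ge1$. So it suffices to test its $N_i$ candidates.

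Fixing one $X$ for each vertex in advance leaves finitely many pairs $(Y,H)$. Their dictionaries take $O(\sum_i|A_i|)$ operations to build. Run $\mathrm{List}(0,V,0)$ and discard the nonintegral points. The parallelepipeds of [DR16] give outputs of size $\Omega(N^{s_{\rm HBL}})$, which proves optimality. ∎

## 6 Two Cases in Which the Exponents Agree

Demmel and Rusciano single out maps of rank one and of rank $d-1$. In both cases $\kappa=s_{\rm HBL}$. Proposition 2 and Theorem 5(a) then determine $T(N,M)$, up to the factor $(N/M)^\varepsilon$, for all $M\le N$.

**Proposition 16 (Rank One).** *If all maps have rank one, then $\kappa=s_{\rm HBL}=d$.*

*Proof.* By [DR16], $s_{\rm HBL}=d$. We always have $s_{\rm HBL}\le\kappa\le d$. ∎

**Proposition 17 (Rank $d-1$).** *If the kernels are lines spanning a space $Z$ of dimension $k\ge2$, then $\kappa=s_{\rm HBL}=k/(k-1)$.*

*Proof.* The value of $s_{\rm HBL}$ is in [DR16], so it suffices to bound each $\tau(Y)$. If $Y\not\supset Z$, some $K_i\cap Y$ is zero, and $\tau(Y)=1$. If $Y\supsetneq Z$, the constraint for $H=Z$ gives $\tau(Y)\le1$. If $Y=Z$, the constraint for $H=0$ gives $\tau(Y)\le k/(k-1)$. ∎

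## References

[AGM13] A. Atserias, M. Grohe, D. Marx. Size bounds and query plans for relational joins. *SIAM J. Comput.* 42, 2013.

[AU10] F. Afrati, J. Ullman. Optimizing joins in a map-reduce environment. *EDBT*, 2010.

[BCCT10] J. Bennett, A. Carbery, M. Christ, T. Tao. Finite bounds for Hölder–Brascamp–Lieb multilinear inequalities. *Math. Res. Lett.* 17, 2010.

[BDP08] I. Baran, E. Demaine, M. Pătraşcu. Subquadratic algorithms for 3SUM. *Algorithmica* 50, 2008.

[CDKSY13] M. Christ, J. Demmel, N. Knight, T. Scanlon, K. Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. arXiv:1308.0068.

[DGKDZ26] G. Dinh, V. Goyal, R. Kimmerer, J. Demmel, Z. Zhang. Information-theoretic communication lower bounds for sparse matrix multiplication. arXiv:2611.40250.

[DMS26] K. Deeds, T. C. Merkl, D. Suciu. Convolution sum-product queries. arXiv:2609.03672.

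[DR16] J. Demmel, A. Rusciano. Parallelepipeds obtaining HBL lower bounds. arXiv preprint, November 2016.

[EJ10] M. Ershov, A. Jaikin-Zapirain. Property (T) for noncommutative universal lattices. *Invent. Math.* 179, 2010.

[FFK26] S. Frisk, A. Fan, P. Koutris. κ-Join: combining vertex covers for parallel joins. Preprint, 2026. Cited from memory; no proof here depends on it.

[GLL22] T. Gur, N. Lifshitz, S. Liu. Hypercontractivity on high dimensional expanders. *STOC*, 2022.

[Gow08] W. T. Gowers. Quasirandom groups. *Combin. Probab. Comput.* 17, 2008.

[HK81] J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.

[HQT15] Xiaocheng Hu, M. Qiao, Y. Tao. Join dependency testing, Loomis–Whitney join, and triangle enumeration. *PODS*, 2015.

[Hu21] Xiao Hu. Cover or pack: new upper and lower bounds for massively parallel joins. *PODS*, 2021.

[Hum75] J. Humphreys. *Linear Algebraic Groups*. Springer, 1975.

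[KBS16] P. Koutris, P. Beame, D. Suciu. Worst-case optimal algorithms for parallel query processing. *ICDT*, 2016.

[KO18] T. Kaufman, I. Oppenheim. Construction of new local spectral high dimensional expanders. *STOC*, 2018.

[KST22] B. Ketsman, D. Suciu, Y. Tao. A near-optimal parallel algorithm for joining binary relations. *Log. Methods Comput. Sci.* 18, 2022.

[NPRR12] H. Ngo, E. Porat, C. Ré, A. Rudra. Worst-case optimal join algorithms. *PODS*, 2012. arXiv:1203.1952.

[PS14] R. Pagh, F. Silvestri. The input/output complexity of triangle enumeration. *PODS*, 2014.

## Appendix A: Examples

### A.1 An Unbounded Gap

For $x,y\in\mathbb Z^m$ with $m\ge2$, consider a convolution tested against a separable window:
$$\sum_{x,y}A[x]\,B[y]\,C_1[x_1+y_1]\cdots C_m[x_m+y_m].$$
The first two arrays determine the iteration, so $s_{\rm HBL}\le2$. A square in the coordinates $x_1,y_1$ shows that $s_{\rm HBL}=2$.

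We claim that $\kappa=m+1$. No kernel contains another, and the row spaces of $A,C_1,\dots,C_m$ are independent. Weight one on each of these arrays is therefore a packing on $V$, so $\kappa\ge m+1$.

For the reverse inequality, fix $Y$. Every weight is at most one, so we may assume that all $m+2$ arrays are selected. Then $x_1$ and $y_1$ are independent forms on $Y$, since otherwise $A$ or $B$ would determine $C_1$. The subspace $H=\{x_1=y_1=0\}$ of $Y$ gives $s_A+s_B+s_{C_1}\le2$. Hence $\tau(Y)\le m+1$.

### A.2 Hu's Join

Take arrays $A[a,b,c]$, $B[a',b',c']$, $C_1[a,a']$, $C_2[b,b']$ and $C_3[c,c']$. Here $s_{\rm HBL}=2$. The three disjoint edges give $\kappa\ge3$, recovering the lower bound exponent of [Hu21]. Every hypergraph in Proposition 7(b) has a vertex cover of size at most three, so $\kappa=3$.

### A.3 The Smallest Block

Let $d=2$, and let the subscripts be $x$ and several distinct forms $y+ax$. The block of Lemma 10 with $k=(0,1)$ gives the set
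$$x=(t,\ t^2/2!,\ \dots,\ t^\ell/\ell!),\qquad t\in\mathbb F_q,\quad y\in\mathbb F_q^\ell.$$
The first array has $q$ entries and each other array has $q^\ell$.

On a logarithmic scale, the set $\{x=0\}$ has almost the same array sizes. On that set, however, the forms $y+ax$ coincide, and one cut divides all their arrays. With $x$ on the moment curve, the values of any two of these forms are joined by an expander graph, so no such cut exists.
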